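\documentclass{amsart}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\T{\mathbb T}
\newcommand\Ex{\mathbb E}
\newcommand\cC{\mathcal C}
\newcommand\cL{\mathcal L}
\newcommand\cQ{\mathcal Q}
\newcommand\cW{\mathcal W}
\newcommand\cX{\mathcal X}
\newcommand\vep{\varepsilon}
\newcommand\Sine{\mathrm{Sine}_1}
\newcommand\spec{\mathsf{Spec}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Local spectra of random geometric graphs]{The spectrum of a sparse random geometric graph on a typical flat torus turns GOE at index $n^{1/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Scatter a Poisson process of intensity $n$ on a flat torus of dimension $d\ge2$, and join points at distance at most $r(n)$. Suppose that the mean degree is a supercritical constant, or lies between $\omega(\log n)$ and $n^{o(1)}$. We study the eigenvalues of index about $n^\beta$ of the simple random walk on the giant component, at the scale of their spacing and at all but a vanishing fraction of energies. For $0<\beta<1/2$ they copy the spectrum of the torus. For $1/2<\beta<1/2+1/(300d)$ they converge to the bulk process of the Gaussian orthogonal ensemble (GOE). The second statement holds on every two-dimensional torus, and on almost every torus of higher dimension.
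\end{abstract}
\maketitle

\section{Introduction}
Let $\Lambda\subset\R^d$, $d\ge2$, be a lattice of covolume one, let $\Gamma$ be its dual, and put $\T=\R^d/\Lambda$. Let $\cX_n$ be a Poisson process of intensity $n$ on $\T$. The random geometric graph $G(\cX_n;r)$ has an edge $x\sim y$ whenever $0<|x-y|\le r=r(n)$. Its mean degree is $a(n)=n\pi_dr^d$, where $\pi_d$ is the volume of the unit ball. We assume throughout:
\begin{itemize}
\item[(D)] either $a(n)$ is a constant above the continuum percolation threshold, or $a(n)/\log n\to\infty$ and $a(n)=n^{o(1)}$.
\end{itemize}
Let $\cC$ be the largest component. In the second case it is the whole graph, with probability tending to one. Write $P$ for the transition matrix of the simple random walk on $\cC$, and $1=\lambda_1>\lambda_2\ge\cdots$ for its eigenvalues.

Rai \cite{Rai} showed that in the cube, when $r$ is large compared with the bottleneck matching distance to a grid, the spectral measure of the walk is close to that of the grid. A spectral measure does not see single eigenvalues. We ask how many eigenvalues of the random graph follow those of the homogeneous medium, and what replaces them when they cease to.

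On $\T$ the homogeneous eigenfunctions are the plane waves $e_k(x)=e^{2\pi ik\cdot x}$, $k\in\Gamma$. Their Laplace eigenvalues, unfolded to density one, are the numbers $\pi_d|k|^d$. Every nonzero value occurs at least twice, so these levels do not repel. At the other extreme is $\Sine$, the bulk limit of the GOE eigenvalues, also normalised to density one. We prove that the graph passes from the first behaviour to the second at index $n^{1/2}$.

\begin{thm}\label{thm:main}
Assume {\rm(D)}. Let $N=n^\beta$, where $0<\beta<\frac12+\frac1{300d}$ and $\beta\ne\frac12$. There are deterministic numbers $A_n$, and deterministic sets $\mathcal E_n\subset[N,2N]$ of measure $(1-o(1))N$, such that the unfolded eigenvalues
\[
\nu_j:=A_n(1-\lambda_j)^{d/2}
\]
have the following properties, for every sequence $E_n\in\mathcal E_n$.
\begin{enumerate}
\item[(a)] Let $\beta<1/2$. There are deterministic $E_n'=(1+o(1))E_n$ such that, for every $f\in C_c^1(\R)$,
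\[
\sum_jf(\nu_j-E_n)-\sum_{k\in\Gamma}f(\pi_d|k|^d-E_n')\to0\quad\text{in probability.}
\]
\item[(b)] Let $\beta>1/2$. Suppose that $d=2$, or that $d\ge3$ and $\Lambda$ lies outside a fixed set of Haar measure zero. Then
\[
\sum_j\delta_{\nu_j-E_n}\to\Sine\quad\text{in distribution, for the vague topology.}
\]
\end{enumerate}
In both cases $\max_{N\le j\le2N}|\nu_j/j-1|\to0$ in probability.
\end{thm}

\begin{cor}\label{cor:gaps}
In case {\rm(b)}, the expected empirical law of the gaps $\nu_{j+1}-\nu_j$, $N\le j\le2N$, converges weakly to the GOE gap distribution.
\end{cor}

Part (b) includes the square two-torus with any fixed supercritical mean degree. In that model the edges carry no weights and the disorder is not small.

The exponent $1/2$ arises as follows. In units of the level spacing, the randomness couples two plane waves of index about $N$ with variance about $g=N^2/n$. If $g$ is small, the levels stay in place. If $g$ is a small power of $n$, the waves that interact satisfy only trivial additive relations. Translation invariance then makes their couplings uncorrelated, and a central limit theorem makes them Gaussian.

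\subsection{Related work}
The comparison with the grid was pursued in \cite{HCA}. Spectral measures and linear statistics are treated in \cite{Bor,AABR,HNO}. Rates of convergence for the low eigenvalues of graph Laplacians appear in \cite{GGHS,CGT}, and down to the percolation threshold in \cite{AV2}. For much denser graphs, Gaussian fluctuations of eigenvalues of fixed index were proved in \cite{LGLS} by a leave-one-out argument. Dettmann, Georgiou and Knight \cite{DGK} observed GOE spacings numerically for the adjacency matrix on the square torus. We know of no earlier published proof of random matrix statistics for a random geometric graph of fixed dimension.

The nearest rigorous results concern weak random potentials, on long boxes \cite{VV} and recently on tori \cite{And}. Our graph has no weak potential in which to expand. The small parameter comes from averaging over a wavelength, and the Gaussian matrix has to be extracted from a nonlinear function of the points.

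We use two deep results: the regularity theory of Armstrong and Venkatraman \cite{AV1}, and the theorem of Landon, Sosoe and Yau \cite{LSY}. Combining gradient bounds with concentration is standard in homogenisation \cite{GO}, and the compactness step in lemma \ref{lem:grad} follows \cite{AL}. The scheme of local law, Gaussian component and comparison is that of \cite{EY}. Matrix concentration was applied to weak disorder in \cite{BDH}. The use of additive properties of lattice points on circles goes back to \cite{Zyg}.

\section{Proof of the main theorem}
A quantity is \textbf{negligible} if it is $O(n^{-A})$ for every $A$. An event holds \textbf{wop} (with overwhelming probability) if its complement has negligible probability. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^\tau Y$ wop for every $\tau>0$, uniformly in all parameters. Equivalently, this holds for some deterministic $\tau=\tau_n\to0$. For polynomially bounded variables, such bounds pass to moments. Constants may depend on $\Lambda$, $\beta$ and the sequence $a(n)$, and $c>0$ may change from line to line. A partition into \textbf{cells} is a subdivision of a fixed fundamental parallelepiped into $L^d$ equal copies scaled by $1/L$.

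\subsection{The graph}
Call $h$ harmonic on a set if $Ph=h$ at the vertices of that set. We quote two facts.

\begin{thm}\label{thm:known}
Consider the geometric graph on a unit Poisson process in $\R^d$, with a fixed supercritical radius and infinite component $\cC_\infty$.
\begin{enumerate}
\item[(a)] {\rm(\cite{PP}, \cite[Ch.~10]{Pen})} For large $t$, with probability at least $1-e^{-ct}$, the graph induced on a cube of side $t$ has a component crossing the cube in every coordinate direction, and no other component of diameter at least $t/10$.
\item[(b)] {\rm(Large-scale Lipschitz estimate, \cite{AV1})} There is a random $s_*$, with $\mathbb P\{s_*>t\}\le Ce^{-t^c}$, such that every $h$ harmonic on $\cC_\infty\cap B(0,s)$ satisfies $V(t)\le C(t/s)V(s)$ for $s_*\le t\le s/2$. Here
\[
V(t)^2=\min_{h_0\in\R}\ t^{-d}\sum_{x\in\cC_\infty\cap B(0,t)}|h(x)-h_0|^2 .
\]
\end{enumerate}
\end{thm}

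Apply (a) to overlapping cubes of side $r\log^2n$, or a Chernoff bound in the second case of (D). This gives a length $r_1$, with $r\le r_1\prec r$, such that wop:
\begin{itemize}
\item[(G)] $\cC$ is the only component of diameter above $r_1$, and it meets every ball of radius $r_1$. Any two of its vertices are joined by a path that stays within $r_1$ of a shortest segment between them. The number of points in any ball of radius $r_1$ is $O_\prec(1)$.
\end{itemize}
In particular, membership of $\cC$ is decided locally.

\begin{lem}\label{lem:grad}
Simultaneously for all functions $u$ on $\cC$, all $x\sim y$ and $r\le s\le n^{-c}$,
\[
|u(x)-u(y)|\prec\frac rs\|u\|_\infty+\frac sr\|(I-P)u\|_\infty .
\]
\end{lem}
\begin{proof}
We first show that $|h(x)-h(y)|\prec(r/s)\|h\|_\infty$ if $h$ is harmonic on $B(x,s)$. For constant degree, this follows from theorem \ref{thm:known}(b), property (G), and a union bound over a net of centres.

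Now let $a(n)/\log n\to\infty$. There is a partition into cells of diameter $o(r)$ which wop all contain $1+o(1)$ times their expected number of points. Divide each cell equally among its points, and view $h$ as a step function. Let $V(t)$ be its normalised $L^2$ distance from the constants on $B(x,t)$. We claim that $V(\vartheta s)\le C_d\vartheta V(s)$ for each fixed $\vartheta<1/8$, once $n$ and $s/r$ are large.

Otherwise take a sequence of counterexamples, rescaled so that $s=1$, $r\to0$, $V(1)=1$ and $h$ has mean zero. Test the equation against $h$ times the square of a cutoff. This bounds the integral of $r^{-d-2}|h(z)-h(z')|^2$ over adjacent pairs in $B(x,3/4)$. So $h$ is within $O(r)$ in $L^2$ of its mollification at scale $r/4$, which is bounded in $H^1$. A subsequence therefore converges in $L^2(B(x,1/2))$. Next test against a smooth $\phi$ supported in that ball. By Cauchy--Schwarz and the energy bound, replacing the sum over edges by the integral over $|z-z'|\le r$ costs $o(1)$. Hence $\int h\,\Delta\phi\to0$. The limit is harmonic, which is a contradiction for suitable $C_d$.

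Iterating the claim gives $V(t)=O_\tau((t/s)^{1-\tau})V(s)$ down to $t\asymp r$, for every $\tau>0$. Passing to single values of $h$ costs a factor $O(\sqrt{a(n)})\prec1$.

Finally let $u$ be arbitrary. By (G), each vertex of $B(x,s)$ has a simple path out of the ball that follows a ray parallel to the first axis. These paths have $O_\prec(s/r)$ edges, and each edge is used $O_\prec(s/r)$ times. So the least Dirichlet eigenvalue $\gamma$ of $I-P$ in the ball satisfies $1/\gamma\prec(s/r)^2$. The continuous-time walk stays in the ball for time $t$ with probability at most $n^Ce^{-\gamma t}$, so its mean exit time is $O_\prec(s^2/r^2)$.

Let $h_j$ be harmonic on $B(x,2^{-j}s)$ and equal to $u$ outside. Then
\[
\|u-h_j\|_\infty\prec4^{-j}(s/r)^2\|(I-P)u\|_\infty .
\]
Apply the harmonic estimate to $h_0$ and to each $h_{j+1}-h_j$, and sum until $2^{-j}s\asymp r$.
\end{proof}

\subsection{The resolvent}
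Put $\bar m=\Ex\sum_{x\in\cC}\deg x=n^{1+o(1)}$ and $m=\bar m^{-1}\sum_{x\in\cC}(\deg x)\delta_x$. Inner products are taken in $L^2(m)$, where $P$ is self-adjoint. Fix a smooth radial $\chi:\R^d\to[0,1]$, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. For a frequency scale $R\in[n^c,n^{-c}/r]$, put $\chi_k=\chi(k/R)$ and
\[
Kf=\sum_{k\in\Gamma}\chi_k\langle e_k,f\rangle e_k .
\]
The kernel of $K$ is the periodisation of a radial Schwartz function of width $1/R$.

Let $\vep=rRn^{o(1)}$, and let $Y$ be one of the operators
\[
\vep^{-2}(I-P)+1,\qquad \vep^{-2}(I-P)-\mu+K\quad(0\le\mu\le1/2).
\]
Call $Y$ \textbf{stable} if wop it is positive definite and $\|Y^{-1}\|_{\infty\to\infty}\le C$, for all $\mu$ at once. Then $Y\ge1/C$. The first operator is always stable, since its inverse is stochastic. We set $Y^{-1}=0$ when these bounds fail, when $|\cX_n|>2n$, or when the largest component is not unique. This convention commutes with translations.

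\begin{lem}\label{lem:stable}
Let $Y$ be stable.
\begin{enumerate}
\item[(a)] For all $f,x,y$ at once, $|Y^{-1}f(x)-Y^{-1}f(y)|\prec R(|x-y|+r)\|f\|_\infty$.
\item[(b)] There is $s\prec1/R$ such that wop, up to a negligible error, the row $Y^{-1}(x,\cdot)$ is supported in $B(x,s)$ and is a function of the points in that ball. This function is polynomially bounded and commutes with Euclidean motions.
\item[(c)] Let $f_1,f_2$ be deterministic and bounded by $1$, with $f_1$ supported in a set of diameter $O_\prec(1/R)$. Then $Z=\langle f_1,Y^{-1}f_2\rangle$ satisfies $Z-\Ex Z\prec(nR^d)^{-1/2}$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) We have $\|(I-P)Y^{-1}f\|_\infty\prec(rR)^2\|f\|_\infty$. Use lemma \ref{lem:grad} with $s=1/R$, and sum along a path given by (G).

(b) Fix $x_0,\tau,p$ and put $w(x)=(1+n^{-\tau}R|x-x_0|)^p$. The self-adjoint part of $wYw^{-1}-Y$ has entries
\[
Y(x,y)\Big(\cosh\log\frac{w(x)}{w(y)}-1\Big)
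=Y(x,y)\,O\big(n^{-2\tau}R^2|x-y|^2(1+R|x-y|)^p\big).
\]
Its absolute row sums are $O_\prec(n^{-2\tau})$, so $wY^{-1}w^{-1}$ is bounded on $L^2(m)$. As $p$ is arbitrary, $Y^{-1}(x_0,y)$ is negligible for $|y-x_0|\ge n^{2\tau}/R$.

The principal submatrix of $Y$ on $B(x_0,n^{3\tau}/R)$ is also at least $1/C$. So row $x_0$ of its inverse differs negligibly from that of $Y^{-1}$. Remove the periodisation from $K$, at negligible cost. By (G), the submatrix is then a local and equivariant function of the points. Declare the local row to be zero if the submatrix is not at least $1/(2C)$, or if it involves more than $2n$ points.

(c) Let $\cX'\subset\cX$ differ only in a set of diameter $O(r)$, and let both satisfy the estimates above. Primes refer to $\cX'$. By (G) we have $\cC'\subset\cC$, and there are $O_\prec(1)$ new vertices and edges, all within $O_\prec(r)$ of that set. The form of $Y$ is
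\[
\cQ(f,h)=\frac1{\vep^2\bar m}\sum_{\text{edges }xy}\overline{(f(x)-f(y))}\,(h(x)-h(y))-\mu\langle f,h\rangle+\langle f,Kh\rangle,
\]
with $\mu=-1$ and $K=0$ for the first operator. Let $u=Y^{-1}f_2$ and $u'=Y'^{-1}f_1$. Extend $u'$ to the new vertices by its value at one nearby old vertex. Since $\cQ(u',u)=\langle u',f_2\rangle$ and $\cQ'(u',u)=\langle f_1,u\rangle'$,
\begin{equation}\label{eq:add}
Z-Z'=\int(\bar f_1u+\bar u'f_2)\,d(m-m')-(\cQ-\cQ')(u',u).
\end{equation}
By (a), the right side is $O_\prec(1/n)$.

Partition $\T$ into cells $z$ of volume $\asymp1/n$, and let $Z_z$ be the value of $Z$ with cell $z$ emptied. The emptied process has bounded density with respect to the law of $\cX_n$, so it satisfies our estimates wop. Thus $Z-Z_z\prec1/n$. By (b), this difference is negligible for all but $O_\prec(n/R^d)$ cells. Now use Burkholder's inequality in the form $\|Z-\Ex Z\|_p^2\le C_p\sum_z\|Z-Z_z\|_p^2$, for every $p\ge2$.
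\end{proof}

From now on
\[
R=3(N/\pi_d)^{1/d},\qquad\theta=(rR)^{1/7},\qquad[\phi]=\max_{0\le j\le3}R^{-j}\|\nabla^j\phi\|_\infty .
\]
Let $\cL_0$ and $K_0$ be the Fourier multipliers $|k|^2/R^2$ and $\chi_k$ on $\T$. We correct smooth functions by a resolvent of shorter range:
\[
R'=R/\theta,\qquad J=\big(1+(rR')^{-2}(I-P)\big)^{-1}.
\]

\begin{lem}\label{lem:hom}
There is a deterministic $\vep=rRn^{o(1)}$ such that $\cL:=\vep^{-2}(I-P)$ satisfies, for all $\phi\in C^3(\T)$ at once,
\[
\|J\phi-\phi\|_\infty+\|\cL J\phi-\cL_0\phi\|_\infty+\|KJ\phi-K_0\phi\|_\infty\prec\theta[\phi].
\]
Moreover $\|K\|_{\infty\to\infty}=O(1)$ wop.
\end{lem}
\begin{proof}
Take a cell $z$ of diameter $\asymp\theta^2/R'$, with centre $x_0$. Let $f(y)$ be a monomial of degree at most two in $R'(y-x_0)$, cut off beyond twice the range in lemma \ref{lem:stable}(b). Apply that lemma at scale $R'$. The oscillation of $Jf$ on $z$ is $O_\prec(\theta^2)$. The fluctuation of $\langle1_z,Jf\rangle/|z|$ is
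\[
O_\prec\big(\theta^{-2d}(rR')^{d/2}\big)=O_\prec(\theta^d).
\]
Its mean is computed from translation invariance and the equivariance in (b). For $f=1$ this gives
\begin{equation}\label{eq:mass}
m(z)=(1+O_\prec(\theta^2))|z| .
\end{equation}
For the other monomials it gives a deterministic $0\le D\prec1$ such that, for all $x\in\cC$,
\begin{equation}\label{eq:mom}
R'\sum_yJ(x,y)(y-x)\prec\theta^2,\qquad R'^2\sum_yJ(x,y)(y-x)^{\otimes2}=DI+O_\prec(\theta^2).
\end{equation}
Suppose that $D\le n^{-4\tau}$ along a subsequence, with $\tau$ small. By Chebyshev's inequality, $J1_{B(x,n^{-\tau}/R')}$ is then $1-o(1)$ at $x$, and $o(1)$ at distance about $2n^{-\tau}/R'$ from $x$. This contradicts lemma \ref{lem:stable}(a). Hence $D=n^{o(1)}$.

Taylor's formula and \eqref{eq:mom} give $J\phi-\phi=D\Delta\phi/(2R'^2)+O_\prec(\theta^3[\phi])$. Also $(I-P)J=(rR')^2(I-J)$. The first two bounds follow, with $\vep^2=2\pi^2Dr^2R^2$. The statements about $K$ follow from \eqref{eq:mass}.
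\end{proof}

Henceforth $Y=\cL-\mu+K$. Its continuum version $Y_0$ has the symbol
\[
b(\xi)=|\xi|^2/R^2-\mu+\chi(\xi/R)\ge1/2 .
\]

\begin{prop}\label{prop:res}
$Y$ is stable. For $k\in\Gamma$ with $|k|\le3R$, the function $u_k=Y^{-1}e_k$ satisfies $\|u_k-e_k/b(k)\|_\infty\prec\theta$. For every $x_0\in\T$ there is $\psi:\cC\to\R^d$, not depending on $k$, such that for vertices $x,y$ within $O_\prec(r)$ of $x_0$ we have $\psi(x)-\psi(y)\prec r$ and
\begin{equation}\label{eq:gradu}
u_k(x)-u_k(y)=\frac{2\pi i\,e_k(x_0)}{b(k)}\,k\cdot(\psi(x)-\psi(y))+O_\prec(\theta\vep).
\end{equation}
\end{prop}
\begin{proof}
Let $\|f\|_\infty\le1$ and $u=(1+\cL)^{-1}f$. Then $Yu=f-f_1$, where $f_1=(1+\mu-K)u$ is $O(1)$ and obeys the bound in lemma \ref{lem:stable}(a). Extend $f_1$ to $\T$ by its value at the nearest vertex, and mollify at scale $\theta^{1/4}/R$. The result $f_2$ is $O(1)$, with $[f_2]=O(\theta^{-3/4})$ and $f_2-f_1\prec\theta^{1/4}$ on $\cC$.

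As a function of $\xi/R$, $1/b$ is a smooth symbol of order $-2$. So $Y_0^{-1}$ is convolution with a kernel of bounded $L^1$ norm. By lemma \ref{lem:hom}, the function $\tilde u=u+JY_0^{-1}f_2$ is $O(1)$, and $\|Y\tilde u-f\|_\infty\prec\theta^{1/4}$. Iterating shows that $Y$ is invertible, with $\|Y^{-1}\|_{\infty\to\infty}=O(1)$. This holds for all $\mu\in[0,1/2]$, and $Y\ge0$ at $\mu=0$. So $Y$ is positive definite.

By lemma \ref{lem:hom}, $u_k=Je_k/b(k)+Y^{-1}f$ with $\|f\|_\infty\prec\theta$. This gives the uniform bound. The last term contributes $O_\prec(\theta\vep)$ to \eqref{eq:gradu}, by lemma \ref{lem:stable}(a). Within $O_\prec(1/R')$ of $x_0$,
\[
e_k(x)=e_k(x_0)\big(1+2\pi ik\cdot(x-x_0)\big)+O_\prec(\theta^2).
\]
Let $\psi$ be $J$ applied to $x-x_0$, cut off at that distance. Lemma \ref{lem:stable}(a),(b) at scale $R'$ bounds the increments of $\psi$ by $O_\prec(r)$. It bounds the contribution of the remainder by $O_\prec(\theta^2rR')=O_\prec(\theta\vep)$.
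\end{proof}

\subsection{Reduction to plane waves}
Take $A_n=\pi_d(R/\vep)^d$, so that an eigenvalue $\mu$ of $\cL$ unfolds to $E=\pi_dR^d\mu^{d/2}$. We consider $\mu\in[1/10,1/4]$, which more than covers $E\in[N,2N]$. Put
\[
\varrho=dE/d\mu\asymp N,\qquad g=\varrho^2/n\asymp n^{2\beta-1}.
\]
For $k,l\in\Gamma\cap B(0,2R)$ define
\[
F_{kl}(\mu)=\sqrt{\chi_k\chi_l}\,\langle e_k,Y^{-1}e_l\rangle,\qquad v=\varrho(I-\Ex F),\qquad W=-\varrho(F-\Ex F).
\]
Let $n_-$ count negative eigenvalues. Since $\cL-\mu=Y-K$ with $Y>0$, wop
\begin{equation}\label{eq:BS}
n_-(\cL-\mu)=n_-(I-F(\mu))\quad\text{for all }\mu .
\end{equation}
Translating the points by $x$ multiplies $F_{kl}$ by $e_{l-k}(x)$. So $v$ is diagonal, and
\begin{equation}\label{eq:cov}
\Ex\,W_{kl}\overline{W_{k'l'}}=0\quad\text{unless}\quad l-k=l'-k'.
\end{equation}
Also $v_{-k}=v_k$ and $W_{lk}=W_{-k,-l}=\overline{W_{kl}}$.

The error $\theta$ in proposition \ref{prop:res} is far larger than the level spacing $1/N$. We locate $v$ more accurately by using isotropy.

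\begin{lem}\label{lem:mean}
There is a smooth function $\rho=\rho(\mu)=R\sqrt\mu\,(1+O(n^{-c}))$, with $\rho'\asymp R$, such that $x_k:=\pi_d(|k|^d-\rho^d)$ satisfies
\[
1+|v_k|\asymp1+|x_k|,\qquad v_k=x_k\big(1+O(n^{-c}+|x_k|/N)\big)+O(1/n).
\]
\end{lem}
\begin{proof}
For $|\xi|\le3R$ put
\[
\Phi(\mu,\xi)=\Ex\int\sum_yY^{-1}(x,y)\cos\big(2\pi\xi\cdot(y-x)\big)\,m(dx),
\]
using the shortest representative of $y-x$. Then $v_k=\varrho(1-\chi_k\Phi(\mu,k))$. By lemma \ref{lem:stable}(b), $\Phi$ is radial in $\xi$ up to a negligible error. The powers $Y^{-1},Y^{-2},Y^{-3}$ have bounded absolute row sums and range $O_\prec(1/R)$. So the $C^2$ norm of $\Phi$ in the variables $(\mu,\xi/R)$ is $O_\prec(1)$.

Proposition \ref{prop:res} gives $\Phi-1/b\prec\theta$ at lattice points, which form an $O(1/R)$-net in these variables. By interpolation, $\Phi-1/b$ is $O(n^{-c})$ in $C^1$. Now $1-\chi/b=(|\xi|^2/R^2-\mu)/b$ vanishes only at $|\xi|=R\sqrt\mu$, where $b=1$. Define $\rho$ as the zero of $1-\chi\Phi$ on the positive first axis. The implicit function theorem and the mean value theorem give the claims.
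\end{proof}

We now choose the energies, using conditions (A1)--(A3) of lemma \ref{lem:arith}. For $\beta<1/2$, call $E$ \textbf{good} if $\rho$ satisfies (A1). For $\beta>1/2$, require all three conditions, with $\kappa$ fixed so small that $\rho^\kappa\le\sqrt g$. Let $\mathcal E_n$ be the set of good energies in $[N,2N]$. Since $\rho'\asymp R$, its complement has measure $o(N)$.

Fix a good $E$. By lemma \ref{lem:mean}, (A1) and (A2) hold with $v_k$ in place of $x_k$, up to constants. For $T\ge1$ put
\[
B_T=(|v|+T)^{-1/2},\qquad\|X\|_T=\|B_TXB_T\| .
\]
By (A1), $\tr B_T^2=O(\log^2n)$. Bounding the norm by the Frobenius norm gives
\begin{equation}\label{eq:entry}
\|X\|_T\prec\max_{k,l}|X_{kl}| .
\end{equation}

For two random multisets with counting functions $\mathcal N_1,\mathcal N_2$, the symbol $\approx$ has the following meaning. For each bounded interval, with probability tending to one, there is an integer $n_0$ such that
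\[
\mathcal N_2(x-n^{-c})\le\mathcal N_1(x)-n_0\le\mathcal N_2(x+n^{-c})
\]
throughout the interval. This relation preserves limits in distribution.

\begin{lem}\label{lem:W}
Put $S(k,l)=\Ex|W_{kl}|^2$.
\begin{enumerate}
\item[(a)] Wop, up to a negligible error, $W=\sum_zW^z$, where $z$ runs over $O(N)$ cells. Each $W^z$ is centred, depends only on the points in $z$ and the adjacent cells, and has entries $O_\prec(\sqrt{g/N})$.
\item[(b)] $\|W\|_T\prec\sqrt{g/T}$ for $1\le T\le N$.
\item[(c)] $S(k,l)\prec g$, and $S(k,l)-S(k',l)\prec g|k-k'|/R$ for $|k|,|k'|\le R$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Use $L^d$ cells, with $L=Rn^{-o(1)}$ a multiple of $3$, whose width exceeds the range in lemma \ref{lem:stable}(b). Split $F_{kl}$ into the terms $\sqrt{\chi_k\chi_l}\langle1_ze_k,Y^{-1}e_l\rangle$. Replace each by its local version, centre it, and multiply by $-\varrho$. Lemma \ref{lem:stable}(c) bounds the entries by $O_\prec(\varrho/\sqrt{nN})$.

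(b) Divide the cells into $3^d$ classes according to their coordinates modulo $3$. Within a class the $W^z$ are independent. Let $X$ be their sum. The entries of $\Ex XB_T^2X^*$ and $\Ex X^*B_T^2X$ are $O_\prec(g)$. Invariance under translation by $(3/L)\Lambda$ makes them vanish unless $k-l\in(L/3)\Gamma$. So each row has $O_\prec(1)$ nonzero entries, and the matrix variance of $B_TXB_T$ is $O_\prec(g/T)$. By \eqref{eq:entry}, each summand has norm $O_\prec(\sqrt{g/N})$. The matrix Bernstein inequality \cite{Tro}, after a truncation of negligible effect, gives $\|X\|_T\prec\sqrt{g/T}+\sqrt{g/N}$.

(c) Up to a negligible error, $S(k,l)$ is a sum of $O(N)$ terms $\Ex W^z_{kl}\overline{W^{z'}_{kl}}$, with $z'$ at most two cells from $z$. This gives the first bound. In each term we may replace $e_k$ by $e_k(\cdot-x_z)$, where $x_z$ is the centre of $z$, because the phases cancel. On $z\cup z'$ we have $e_k(\cdot-x_z)-e_{k'}(\cdot-x_z)\prec|k-k'|/R$. Apply lemma \ref{lem:stable}(c) to this difference.
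\end{proof}

\begin{prop}\label{prop:red}
$\{\nu_j-E\}\approx\spec(v+W)$, and wop $\#\{j:\nu_j<E\}=(1+o(1))E$.
\end{prop}
\begin{proof}
For bounded $x$, the value $\mu+x/\varrho$ unfolds to $E+x+O(1/N)$. The resolvent identity, proposition \ref{prop:res} and \eqref{eq:mass} give
\[
\varrho\big(F_{kl}(\mu+x/\varrho)-F_{kl}(\mu)\big)=x\,\delta_{kl}\,\chi_k/b(k)^2+O_\prec(\theta+1/N).
\]
Here $\chi_k/b(k)^2=1+O(n^{-c}+|v_k|/N)$. Take $T=n^\tau\max(g,1)$ with $\tau$ small. Then $\varrho(I-F(\mu+x/\varrho))=v+W-x+Z$, where by \eqref{eq:entry}
\[
T\|Z\|_T\prec T\theta+T/N+n^{-c}.
\]
Since $\theta=n^{-(1-\beta)/(7d)+o(1)}$, our bound on $\beta$ makes this $O(n^{-c})$. Also $\|W\|_T=o(1)$ wop. The first claim follows from \eqref{eq:BS} and lemma \ref{lem:pert}.

For the second, note that $\pm W\le(|v|+T)/2$. So $n_-(v+W)$ lies between $\#\{v_k<-T\}$ and $\#\{v_k<T\}$. Both are $(1+o(1))\pi_d\rho^d$.
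\end{proof}

\subsection{Above the threshold}
In this subsection $\beta>1/2$. Put
\[
M=g^5,\qquad\cW=\{k:|v_k|\le M\},\qquad\Sigma_k=\sum_{q\notin\cW}S(k,q)/v_q .
\]
Our bound on $\beta$ gives $M\le R^{1/5}$ and $M^6g^{3/2}\le N^{1/4}$ for large $n$. On $\cW$ we have $\chi_k=1$ and $b(k)=1+O(n^{-c})$. We first show that the couplings do not degenerate.

\begin{lem}\label{lem:lower}
There are a number $\alpha\ge1/11$ and a real $d\times d$ matrix $\mathsf A$, both deterministic, such that for $k,l\in\cW$,
\[
\sqrt{S(k,l)/g}\ge\big|\alpha-k\cdot\mathsf Al/R^2\big|-O(n^{-c}).
\]
In particular $S(k,l)+S(-k,l)\ge cg$.
\end{lem}
\begin{proof}
Add an independent uniform point $x_0$ to $\cX_n$. By the Mecke formula, the enlarged process also satisfies our estimates wop. Let $\Delta F_{kl}$ be the change in $F_{kl}$, and let $\Delta m$ be the total mass added to $m$.

Insert proposition \ref{prop:res} into \eqref{eq:add}. Up to errors $O(n^{-1-c})$, the integral there is $2\Delta m\,e_{l-k}(x_0)$. The $K$ part of $\cQ-\cQ'$ has the same value, and the $\mu$ part is $-\mu\Delta m\,e_{l-k}(x_0)$. By \eqref{eq:gradu}, the new edges contribute $e_{l-k}(x_0)\,k\cdot\mathsf A_0l/R^2$, where
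\[
\mathsf A_0=\frac{4\pi^2R^2}{\vep^2\bar m}\sum_{\text{new edges }xy}(\psi'(x)-\psi'(y))\otimes(\psi(x)-\psi(y))
\]
does not depend on $k$ or $l$. Thus wop
\[
\Delta F_{kl}=e_{l-k}(x_0)\big(\mu\Delta m-k\cdot\mathsf A_0l/R^2\big)+O(n^{-1-c}).
\]
Put $\alpha=\mu n\Ex\Delta m$ and $\mathsf A=n\Ex\mathsf A_0$, with the exceptional event omitted. The mass $\Delta m$ is at least that of $x_0$ itself, whose mean is $1/n$ by the Mecke formula. So $\alpha\ge\mu-o(1)$.

By the same formula, the covariance of $F_{kl}$ with $\sum_{x\in\cX_n}e_{l-k}(x)$ equals $n\Ex[\Delta F_{kl}\,\overline{e_{l-k}(x_0)}]$. That sum has variance $n$. Now use Cauchy--Schwarz.
\end{proof}

Let $\widetilde W$ be the centred Gaussian matrix on $\cW$ with the same covariance as $W|_\cW$. Put $H=v-\Sigma+\widetilde W$, a matrix indexed by $\cW$.

\begin{lem}\label{lem:clt}
If $\spec(H)$ converges to $\Sine$, then so does $\spec(v+W)$.
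\end{lem}
\begin{proof}
For $k,l\in\cW$ let $\Theta_{kl}=\sum_{q\notin\cW}W_{kq}W_{ql}/v_q$. By \eqref{eq:cov}, $\Ex\Theta=\Sigma$, and $\Sigma_k\prec g$. The covariance of the terms $q$ and $q'$ consists of two pairings and a fourth cumulant. By \eqref{eq:cov}, the pairings vanish unless $q'=q$ or $q'=k+l-q$. By lemma \ref{lem:W}(a), fourth cumulants of entries of $W$ are $O_\prec(g^2/N)$. Hence
\[
\operatorname{Var}\Theta_{kl}\prec g^2\sum_{q\notin\cW}v_q^{-2}+\frac{g^2}N\Big(\sum_{q\notin\cW}|v_q|^{-1}\Big)^2\prec\frac{g^2}M .
\]
Lemma \ref{lem:trunc} gives $\spec(v+W)\approx\spec(v-\Sigma+W|_\cW)$.

For real $f\in C_c^\infty$ let $h(X)=\exp(i\tr f(v-\Sigma+X))$. By Fourier inversion, the first three derivatives of $\tr f$, for the operator norm, are $O(|\cW|)$. So those of $h$ are $O_\prec(M^3)$. Replace each $W^z|_\cW$ by its Hermitian part, whose norm is $O_\prec(M\sqrt{g/N})$.

Differentiate $\Ex h(\sqrt t\,W|_\cW+\sqrt{1-t}\,\widetilde W)$ in $t$, and integrate by parts in $\widetilde W$. In the term containing $W^z$, expand the first derivative of $h$ about the sum with all cells within distance two of $z$ removed. The zeroth-order term has mean zero. In the second derivatives remove all cells within distance four. They then cancel the Gaussian term. Only third derivatives remain, so
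\[
\Ex h(W|_\cW)-\Ex h(\widetilde W)\prec N\cdot M^3\big(M\sqrt{g/N}\big)^3\le N^{-1/4}.\qedhere
\]
\end{proof}

We shall use the following result, in which $m_V(z)=p^{-1}\tr(V-z)^{-1}$.

\begin{thm}[{\cite[Theorem 2.2]{LSY}}]\label{thm:LSY}
Let $V$ be a deterministic, bounded, real diagonal $p\times p$ matrix, and let $X$ be a GOE matrix with off-diagonal variance $1/p$. Suppose that for some fixed $\tau>0$,
\[
p^{\tau-1}\le\eta_*,\qquad\eta^*\le p^{-\tau},\qquad p^\tau\eta_*\le t\le p^{-\tau}(\eta^*)^2,
\]
and that $\im m_V(x+i\eta)\asymp1$ for $|x|\le\eta^*$ and $\eta_*\le\eta\le10$. Let $\rho_t$ be the density of the free convolution of the spectral measure of $V$ with the semicircle law of variance $t$. For $|x|\le\eta^*/2$, the correlation functions of $V+\sqrt tX$ about $x$, scaled by $p\rho_t(x)$, converge vaguely to those of $\Sine$.
\end{thm}

Since $\Sine$ is determined by its correlation functions, this gives convergence in distribution.

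\begin{prop}\label{prop:goe}
$\spec(H)$ converges to $\Sine$.
\end{prop}
\begin{proof}
\emph{Step 1: independent blocks.} Let $k,l\in\cW$ be distinct. By (A3), the only solutions of $l'-k'=l-k$ in $\cW$ are $(k,l)$ and $(-l,-k)$, and these label equal entries. By \eqref{eq:cov}, the off-diagonal entries of $\widetilde W$ are therefore circular complex Gaussians. They are independent up to the symmetries of $W$, and independent of the diagonal.

Pass to the basis of cosines and sines. Then $H$ is real symmetric, with $2\times2$ blocks indexed by the pairs $\pm k$. The diagonal blocks of $\widetilde W$ are $O_\prec(\sqrt g)$. The blocks above the diagonal are independent of these and of each other, and have the form
\begin{equation}\label{eq:block}
\sqrt{S_1}\begin{pmatrix}\xi_1&\xi_2\\-\xi_2&\xi_1\end{pmatrix}+\sqrt{S_2}\begin{pmatrix}\xi_3&\xi_4\\\xi_4&-\xi_3\end{pmatrix}.
\end{equation}
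Here $S_1=S(k,l)$, $S_2=S(-k,l)$, and the $\xi_i$ are independent $N(0,1/2)$ variables. Such a block $X$ satisfies $\Ex XZX^{\mathrm T}=s_{kl}(\tr Z)I$ for symmetric $Z$, where $s_{kl}=(S_1+S_2)/2$. If $S_1=S_2$, its entries are independent $N(0,S_1)$ variables.

Let $g_0\le g^{1/10}$ be a small positive power of $n$, to be chosen in step 4. Call a block \textbf{weak} if it is diagonal or if $\min(S_1,S_2)<g_0$. Let $X_0$ be an independent GOE matrix with off-diagonal variance $g_0$, restricted to the weak blocks. Put $H_t=H+\sqrt tX_0$ for $0\le t\le1$. Let $H'$ be defined like $H$, with $S_1$ and $S_2$ lowered by $g_0$ on the other blocks. Then $H_1$ has the law of $H'$ plus an independent full GOE matrix of variance $g_0$.

\emph{Step 2: two sums.} Suppose that $w_k\prec g$, $\im w_k\ge cg$ and $w_k-w_l\prec g|k-l|/R$ on $\cW$. We claim that
\begin{equation}\label{eq:sums}
\sum_{k\in\cW}\frac1{|v_k-w_k|}=O(\log^2n),\qquad\im\sum_{k\in\cW}\frac1{v_k-w_k}=\pi+o(1).
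\end{equation}
Extend $w$ to a Lipschitz function on $\R^d$ with the same bounds. Replacing $w_k$ by $w(\rho k/|k|)$ changes it by $O_\prec(gM/N)$. Cut off the sums smoothly at $|v_k|\asymp T=gn^\tau$. By (A1), the two tails are $O(\log^2n)$ and $O_\prec(n^{-\tau})$. To the rest apply (A2), with test functions of Lipschitz norm $O_\prec(n^{2\tau})$ and $\tau$ small. For each direction, the resulting integrals over $v$ are $O(\log n)$ and $\pi+o(1)$. This proves \eqref{eq:sums}.

\emph{Step 3: a local law.} Let $G(z)$ be the resolvent of $H'$ or of some $H_t$, and let $G_{kk}$ denote its diagonal blocks. Fix any small $\tau>0$. We show that wop, for $z=x+i\eta$ with $|x|\le g$ and $n^\tau\le\eta\le n$,
\begin{equation}\label{eq:local}
\|G_{kk}\|\prec\frac1{|v_k|+g},\qquad\text{and}\qquad\im\tr G=\pi+o(1)\ \text{ if }\eta\le g .
\end{equation}
Put $\mathcal S=\sum_k\|G_{kk}\|$ and $w_k=z+\Sigma_k+\sum_ls_{kl}\tr G_{ll}$, with sums over blocks. Let $G^{(k)}$ be the resolvent with block row and column $k$ removed, extended by zero. Then $G-G^{(k)}$ has rank at most $2$ and norm at most $2/\eta$. The squared Frobenius norm of $G^{(k)}$ is $\eta^{-1}\im\tr G^{(k)}$. Schur's formula and the Hanson--Wright inequality now give
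\[
G_{kk}^{-1}=(v_k-w_k)I+O_\prec\Big(\sqrt g+g\sqrt{(1+\mathcal S)/\eta}+g_0\mathcal S\Big).
\]
By a net argument this holds for all $z$ at once.

Suppose that at some $z$,
\begin{equation}\label{eq:boot}
\mathcal S\le\log^3n,\qquad\text{and either }\eta\ge g\text{ or }\im\tr G\ge1 .
\end{equation}
Since $s_{kl}\ge cg$ by lemma \ref{lem:lower}, we have $\im w_k\ge cg$. Therefore
\[
G_{kk}=(v_k-w_k)^{-1}\big(I+O(n^{-c})\big).
\]
If $\eta\le g$, lemma \ref{lem:W}(c) shows that step 2 applies to $w$. If $\eta>g$, it applies to $\re w+icg$, which suffices for the upper bound. We obtain \eqref{eq:local}, together with $\mathcal S=O(\log^2n)$. This improves on \eqref{eq:boot}. Since \eqref{eq:boot} is trivial at $\eta=n$, continuity in $\eta$ proves \eqref{eq:local}.

\emph{Step 4: filling in the weak blocks.} Let $p_k$ be the trace of block $(k,k)$ of $(1+|H_t|)^{-1}$. Summing over dyadic $\eta\in[n^\tau,n]$, we have
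\[
\frac1{1+|x|}\le Cn^\tau\sum_\eta\frac\eta{x^2+\eta^2}+\frac1n .
\]
So $p_k\prec(|v_k|+g)^{-1}$ by \eqref{eq:local}.

Let $f\in C_c^\infty$ be real. Then $|f'(x)|\le C/(1+|x|)$, and the divided difference of $f'$ at $x,y$ is at most $C/((1+|x|)(1+|y|))$. Let $\partial$ be the derivative in one entry of block $(k,l)$. The first and second order perturbation formulas show that $|\partial\tr f(H_t)|^2$ and $|\partial^2\tr f(H_t)|$ are $O(p_kp_l)$. Gaussian integration by parts gives
\begin{equation}\label{eq:gft}
\frac d{dt}\Ex e^{i\tr f(H_t)}\prec g_0\sum_{(k,l)\text{ weak}}\frac1{(|v_k|+g)(|v_l|+g)} .
\end{equation}
The diagonal blocks contribute $O_\prec(1/g)$ to the sum. For the others, fix $k$. By lemma \ref{lem:lower}, $l/|l|$ lies in one of two slabs of width $O(n^{-c})$. A slab of width $h$ covers a proportion $O(\sqrt h)$ of the sphere. Majorise the slabs by Lipschitz functions, and apply (A2) at dyadic scales between $g$ and $4M$. The sum in \eqref{eq:gft} is then $O(n^{-c_1})$, where $c_1>0$ does not depend on the choice of $g_0\le g^{1/10}$. Choose $g_0\le n^{c_1/2}$. It now suffices to prove the proposition for $H_1$.

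\emph{Step 5: the GOE component.} Condition on $H'$ satisfying \eqref{eq:local}. By orthogonal invariance we may take $H'$ diagonal, with entries $v_j'$. Then $\#\{|v'_j|\le T\}\prec T$ for $T\ge1$. Put $M_0=g_0^5\le\sqrt g$.

Lemma \ref{lem:trunc} applies with $v'$, $g_0$ and the GOE matrix. Its norm hypothesis is the Gaussian series bound of \cite{Tro}, and its variance hypothesis follows from Wick's formula. The shift is now the scalar $\Sigma'=g_0\sum_{|v'_j|>M_0}1/v_j'\prec g_0$.

Let $p$ be the number of $v'_j$ in $[-M_0,M_0]$, and let $V$ have these entries divided by $p$. We are left with $p(V+\sqrt tX)-\Sigma'$, where $X$ is as in theorem \ref{thm:LSY} and $t=g_0/p$. By \eqref{eq:local}, every subinterval of $[-M_0,M_0]$ of length $\ell\ge M_0^{1/20}$ contains $(1+o(1))\ell$ of the $v'_j$. So $p\sim2M_0$ and $t\asymp p^{-4/5}$. The hypotheses of theorem \ref{thm:LSY} hold with $\eta_*=p^{-9/10}$, $\eta^*=p^{-1/10}$ and $x=\Sigma'/p$.

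It remains to check that $\rho_t(x)\to1$. For $|u|\le\eta^*$ and $\eta\asymp t$, we have $\im m_V(u+i\eta)=\pi+o(1)$ and $m_V(u+i\eta)\prec1$. So the solution of $\eta=t\im m_V(u+i\eta)$ is $\eta(u)=(\pi+o(1))t$. By \cite{Bia}, $\rho_t$ equals $\eta(u)/(\pi t)$ at the point $u-t\re m_V(u+i\eta(u))$. This point depends continuously on $u$ and is $u+O_\prec(t)$, so it equals $x$ for some such $u$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
Part (b) follows from proposition \ref{prop:red}, lemma \ref{lem:clt} and proposition \ref{prop:goe}.

For (a), take $T=n^\tau$ with $\tau$ small. By lemma \ref{lem:W}(b), $T\|W\|_T\prec\sqrt{gT}\le n^{-c}$. Proposition \ref{prop:red} and lemmas \ref{lem:pert} and \ref{lem:mean} give $\{\nu_j-E\}\approx\{v_k\}\approx\{x_k\}$. By (A1), a bounded interval contains $O(\log n)$ of the $x_k$. So (a) holds with $E'=\pi_d\rho^d$.

The last assertion follows from the count in proposition \ref{prop:red} and monotonicity, since the good energies are $o(N)$-dense.
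\end{proof}

\begin{proof}[Proof of corollary \ref{cor:gaps}]
Let $\ell(E)$ be the length of the gap containing $E$, and let $f\in C_c(0,\infty)$. As $\nu_j/j\to1$, the bounded variables
\[
\frac1N\sum_{N\le j\le2N}f(\nu_{j+1}-\nu_j)\qquad\text{and}\qquad\frac1N\int_N^{2N}\frac{f(\ell(E))}{\ell(E)}\,dE
\]
differ by $o(1)$ in probability. For good $E$, $\ell(E)$ converges to the size-biased gap of $\Sine$. So the expectations converge to the integral of $f$ against the gap law. The limit is a probability measure, so the convergence is weak.
\end{proof}

\section{Discussion and open problems}
Rai \cite{Rai} asked about the resolvent $(I-xP)^{-1}$. Under (D), lemma \ref{lem:hom} describes it near $x=1$: for $x=1/(1+\vep^2)$ and smooth $f$,
\[
\big\|(1-x)(I-xP)^{-1}f-(1+\cL_0)^{-1}f\big\|_\infty\prec\theta[f].
\]
Theorem \ref{thm:main} shows that this approximation survives past the index at which single eigenvalues stop following the torus.

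The constant $1/(300d)$ has not been optimised, but the method needs some upper bound on $\beta$. Condition (A3) must fail once the window has more than about $\sqrt N$ frequencies. We expect part (b) to hold for all $1/2<\beta<1$, and have not proved this. The critical case $N\asymp\sqrt n$ is also open.

We have not treated the cube, a fixed number of points, or, in part (b), particular lattices such as $\Z^d$ with $d\ge3$. Condition (D) enters only through (G) and lemma \ref{lem:grad}. So the remaining range $1\ll a(n)=O(\log n)$ would follow from a version of theorem \ref{thm:known} that is uniform in the degree.

\appendix
\section{Auxiliary lemmata}
For $\rho>0$ put $x_k=\pi_d(|k|^d-\rho^d)$. Let $d\omega$ be the uniform probability measure on the unit sphere. Lipschitz norms include the supremum norm.

\begin{lem}[Lattice points in thin shells]\label{lem:arith}
Let $d=2$, or let $d\ge3$ and $\Lambda$ lie outside a certain Haar null set. For every $\kappa>0$ there is $c>0$ such that the following hold for all $\rho$ outside a set of density zero.
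\begin{enumerate}
\item[(A1)] $\#\{k\in\Gamma:|x_k|\le T\}\le T\log\rho$ for all $T\ge1$.
\item[(A2)] For $\rho^\kappa\le T\le\rho^{1/4}$, and every Lipschitz $f(x,\omega)$ vanishing for $|x|\ge1$,
\[
\frac1T\sum_{k\ne0}f\Big(\frac{x_k}T,\frac k{|k|}\Big)=\iint f\,dx\,d\omega+O(\rho^{-c}\|f\|_{\rm Lip}).
\]
\item[(A3)] If $k_1+k_2+k_3+k_4=0$ and all $|x_{k_i}|\le\rho^{1/4}$, then the $k_i$ cancel in pairs.
\end{enumerate}
The assertion about {\rm(A1)} holds for every lattice.
\end{lem}
\begin{proof}
Here $R$ denotes a power of $2$, and $\rho$ is uniform on $[R,2R]$. For $d\ge3$ we also average over the lattice in (A2) and (A3). The failure probabilities will be $O(R^{-c})$, which is summable. So for almost every lattice the failing proportion of $\rho$ tends to zero. Countably many $\kappa$ suffice.

(A1) This is trivial for $T\ge\pi_dR^d$. For smaller $T$, apply the Hardy--Littlewood maximal inequality to $\sum_{|k|\le4R}\delta_{\pi_d|k|^d}$. The failing proportion is $O(1/\log R)$.

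(A2) Take a smooth partition of unity of mesh $R^{-c}$, consisting of products $\phi(x)\psi(\omega)$. We show that for each such product and each dyadic $T$, the error in (A2) has mean square $O(T^{-1/2}R^{Cc})$, where $C=C(d)$. If $c$ is small in terms of $\kappa$, then Chebyshev's inequality, a union bound and approximation of $f$ give (A2). Put $F(\xi)=\phi(\pi_d(|\xi|^d-\rho^d)/T)\psi(\xi/|\xi|)$.

For $d\ge3$, the formulas of Siegel and Rogers \cite{Rog} show that $\sum_{k\ne0}F(k)$ has mean $\int F$ and variance at most $C\int F^2=O(T)$. This is enough.

For $d=2$, Poisson summation expresses the error as
\[
\int\phi(x)\sum_{\gamma\in\Lambda\setminus0}I\big(\sqrt{\rho^2+Tx/\pi},\gamma\big)\,dx,\qquad I(s,\gamma)=\int\psi(\omega)e^{-2\pi is\gamma\cdot\omega}\,d\omega,
\]
integrated term by term. Since $F$ is smooth at scale $TR^{-1-c}$, the terms with $|\gamma|>R/\sqrt T$ contribute $O(R^{-1})$. By Minkowski's inequality, it suffices to bound the mean square of the remaining sum of $I(s,\gamma)$ over $s\asymp R$.

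By stationary phase, $I(s,\gamma)$ is a combination of $(s|\gamma|)^{-1/2}e^{\pm2\pi is|\gamma|}$, with bounded coefficients not depending on $s$, plus $O(R^{Cc}(s|\gamma|)^{-3/2})$. These remainders sum to $O(R^{Cc-1})$. Majorise the average in $s$ by a kernel with Fourier support in $[-1/R,1/R]$. The terms with $|\gamma|\asymp Z$ then have mean square $O(\mathcal P/(RZ))$, where $\mathcal P$ counts the pairs $\gamma,\gamma'$ of that size whose lengths differ by at most $1/R$. It remains to prove that $\mathcal P=O(Z^2\log^2R)$.

The vectors $\gamma\pm\gamma'$ have inner product $O(1)$. There are $O(Z^2)$ pairs for which one of them vanishes. Otherwise they are multiples of primitive vectors $u,u'$ with $u\cdot u'=O(1)$, of dyadic lengths $U\le U'$. Given $u$, the vector $u'$ lies in a centred rectangle of area $O(U'/U)$. This contains $O(U'/U)$ primitive vectors, because those adjacent in angle span non-overlapping triangles of area at least $1/2$, unless all are collinear. So there are $O(UU')$ primitive pairs, each with $O(Z^2/(UU'))$ admissible multiples. Now sum over $U$ and $U'$.

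(A3) In a violation, the vectors $u_i=k_1+k_{i+1}$, $i=1,2,3$, are nonzero, and their sum is $2k_1$. We have $2u_2\cdot u_3=|k_1|^2+|k_2|^2-|k_3|^2-|k_4|^2$, and similarly for the other pairs. So
\[
u_i\cdot u_j=O(\Delta)\quad(i\ne j),\qquad\Delta:=R^{9/4-d}.
\]
Each possible $k_1$ excludes a proportion $O(R^{1/4-d})$ of the radii.

If $d=2$, two of the lines $\R u_i$ meet at an angle of at most $\pi/3$. So some $u_i$ has $|u_i|^2=O(\Delta)$, and then $k_1\cdot u_i=O(\Delta)$. There are $O(\Delta)$ choices of $u_i$, and then $O(R\Delta)$ choices of $k_1$. The excluded proportion is $O(R^{-1/4})$.

If $d\ge3$, then $\Delta\to0$. Use integer coordinates, and let the Gram matrix $\mathsf Q$ of the lattice range over a compact set. If a triple is admissible for some $\mathsf Q$, its directions are uniformly linearly independent. So the conditions $\mathsf Q(u_i,u_j)=O(\Delta)$ define a set of Lebesgue measure $O(\Delta^3\prod_i|u_i|^{-2})$. They are insensitive to bounded rescaling of $\mathsf Q$, so the same bound holds for Haar measure. Summing over $0<|u_i|=O(R)$, the mean number of triples is $O(\Delta^3R^{3d-6})=O(R^{3/4})$. The mean excluded proportion is $O(R^{1-d})$. Countably many compact sets cover all lattices.
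\end{proof}

In the last two lemmas $v$ is any real diagonal matrix, and $B_T$ and $\|\cdot\|_T$ are defined from it as before.

\begin{lem}[Weighted perturbations]\label{lem:pert}
Let $H_0,H_1$ be Hermitian, with $\|H_i-v\|_T\le1/2$ and $\|H_1-H_0\|_T\le\delta<1/5$. Then
\[
n_-(H_0+5T\delta)\le n_-(H_1)\le n_-(H_0-5T\delta).
\]
\end{lem}
\begin{proof}
Let $u$ be a unit eigenvector of a matrix on the segment from $H_0$ to $H_1$, with eigenvalue in $[-T,T]$. Pairing the eigenvalue equation with $\operatorname{sgn}(v)u$ gives $\|B_T^{-1}u\|^2-T\le T+\frac12\|B_T^{-1}u\|^2$. So $\|B_T^{-1}u\|^2\le4T$. Hence eigenvalues in $[-T,T]$ move along the segment with speed at most $4T\delta$.
\end{proof}

\begin{lem}[Truncation]\label{lem:trunc}
Let $v$ be deterministic, of size at most $n$, with $\#\{|v_k|\le T\}\prec T$ for $T\ge1$. Let $g\ge n^c$ and $M=g^5$, and let $\Pi$ project on $\{|v_k|\le M\}$. Let $W$ be random and Hermitian, with $\|W\|_T\prec\sqrt{g/T}$ for $g\le T\le M$. Suppose that the entries of $\Theta=\Pi W\Pi^\perp v^{-1}\Pi^\perp W\Pi$ have variance $O_\prec(g^2/M)$, and that $\|\Ex\Theta\|\prec g$. Then
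\[
\spec(v+W)\approx\spec\big(\Pi(v+W)\Pi-\Ex\Theta\big),
\]
where the second matrix acts on the range of $\Pi$.
\end{lem}
\begin{proof}
Let $x$ be bounded. On the range of $\Pi^\perp$, the bound at $T=M$ gives
\[
\Pi^\perp(v+W-x)\Pi^\perp=|v|^{1/2}\big(\operatorname{sgn}v+O_\prec(g^{-2})\big)|v|^{1/2}.
\]
This block is invertible and has $n_0=\#\{v_k<-M\}$ negative eigenvalues. So $n_-(v+W-x)-n_0$ is the number of negative eigenvalues of the Schur complement.

Take $T=g^{5/4}$. The Schur complement is $\Pi(v+W-x)\Pi-\Theta+Z$, with $\|Z\|_T\prec g^{-2}$. The Frobenius norm bound gives $\Ex\|\Theta-\Ex\Theta\|_T^2\prec g^{-3}$. Thus $T\|Z-\Theta+\Ex\Theta\|_T\le g^{-1/8}$ with probability tending to one, for all such $x$ at once. Since $\|W\|_T$, $\|\Ex\Theta\|_T$ and $|x|/T$ tend to zero, lemma \ref{lem:pert} finishes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AABR} K. Adhikari, R. J. Adler, O. Bobrowski and R. Rosenthal, On the spectrum of dense random geometric graphs, \emph{Ann. Appl. Probab.} 32 (2022).
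\bibitem{AV1} S. Armstrong and R. Venkatraman, Quantitative homogenization and large-scale regularity of Poisson point clouds, arXiv preprint (2023).
\bibitem{AV2} S. Armstrong and R. Venkatraman, Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds, arXiv:2312.08149.
\bibitem{AL} M. Avellaneda and F.-H. Lin, Compactness methods in the theory of homogenization, \emph{Comm. Pure Appl. Math.} 40 (1987).
\bibitem{Bia} P. Biane, On the free convolution with a semi-circular distribution, \emph{Indiana Univ. Math. J.} 46 (1997).
\bibitem{BDH} A. Black, R. Drogin and F. Hern\'andez, Self-consistent equations and quantum diffusion for the Anderson model, arXiv preprint (2025).
\bibitem{Bor} C. Bordenave, Eigenvalues of Euclidean random matrices, \emph{Random Structures Algorithms} 33 (2008).
\bibitem{CGT} J. Calder and N. Garc\'ia Trillos, Improved spectral convergence rates for graph Laplacians on $\vep$-graphs and $k$-NN graphs, arXiv:1910.13476.
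\bibitem{And} \emph{Delocalization and bulk universality for finite-volume Anderson models at weak disorder}, arXiv:2612.36895.
\bibitem{DGK} C. P. Dettmann, O. Georgiou and G. Knight, Spectral statistics of random geometric graphs, arXiv:1608.01154.
\bibitem{EY} L. Erd\H os and H.-T. Yau, \emph{A Dynamical Approach to Random Matrix Theory}, AMS, 2017.
\bibitem{GGHS} N. Garc\'ia Trillos, M. Gerlach, M. Hein and D. Slep\v cev, Error estimates for spectral convergence of the graph Laplacian on random geometric graphs towards the Laplace--Beltrami operator, arXiv:1801.10108.
\bibitem{GO} A. Gloria and F. Otto, An optimal variance estimate in stochastic homogenization of discrete elliptic equations, \emph{Ann. Probab.} 39 (2011).
\bibitem{HCA} M. Hamidouche, L. Cottatellucci and K. Avrachenkov, Spectral bounds of the regularized normalized Laplacian for random geometric graphs, arXiv:1910.08873.
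\bibitem{HNO} C. Hirsch, K. Nam and M. Otto, Central limit theorem for linear eigenvalue statistics of random geometric graphs, arXiv:2602.17006.
\bibitem{LSY} B. Landon, P. Sosoe and H.-T. Yau, Fixed energy universality of Dyson Brownian motion, \emph{Adv. Math.} 346 (2019); arXiv:1609.09011.
\bibitem{LGLS} C. Li, N. Garc\'ia Trillos, H. Li and L. Suchan, Central limit theorems for the eigenvalues of graph Laplacians on data clouds, arXiv:2507.18803.
\bibitem{Pen} M. Penrose, \emph{Random Geometric Graphs}, Oxford University Press, 2003.
\bibitem{PP} M. Penrose and A. Pisztora, Large deviations for discrete and continuous percolation, \emph{Adv. Appl. Probab.} 28 (1996).
\bibitem{Rai} S. Rai, The spectrum of a random geometric graph is concentrated, \emph{J. Theoret. Probab.} 20 (2007).
\bibitem{Rog} C. A. Rogers, Mean values over the space of lattices, \emph{Acta Math.} 94 (1955).
\bibitem{Tro} J. A. Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12 (2012).
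\bibitem{VV} B. Valk\'o and B. Vir\'ag, Random Schr\"odinger operators on long boxes, noise explosion and the GOE, arXiv:0912.0097.
\bibitem{Zyg} A. Zygmund, On Fourier coefficients and transforms of functions of two variables, \emph{Studia Math.} 50 (1974).
\end{thebibliography}
\end{document}
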